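\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage{braket}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\GIP}{\mathrm{GIP}}

\begin{document}

\title{Sharp communication and entanglement bounds for the promised generalized inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meng and Ramamoorthy showed that $n$ entangled players, for an odd prime $n$, can compute a promised generalized inner product with $(n-1)\log n$ classical bits. Their protocol without entanglement uses $(n-1)^2\log n^2$ bits. We study how far these results can be improved, for zero-error protocols with a fixed speaking schedule and sufficiently long inputs. The quantum cost is optimal. Every classical protocol needs at least $(n-1)\log\frac{n^2}{n-1}$ bits, and this is attained to within $O(n^{-1/3})$ bits if the players may overhear a first round of messages. In this broadcast model, entanglement therefore saves $\log e+o(1)\approx1.44$ bits in total. In the original model of simultaneous messages, the saving lies between $1.72-o(1)$ and $(\log n)^{o(1)}$ bits. For that model we also determine exactly which networks of independent sources attain the optimal quantum cost. In particular, $(n-1)/2$ three-party GHZ states suffice, whereas no amount of bipartite entanglement does.
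\end{abstract}

\section{Introduction}
We study a function computation problem of Meng and Ramamoorthy \cite{MR}. Each of $n$ players, where $n$ is an odd prime, holds a vector of length $m$ over $\bbF_n$. The vectors are promised to form an arithmetic progression, and one player, Alice, must output their generalized inner product without error. With $m$ shared $n$-party GHZ states, $(n-1)\log n$ bits of classical communication suffice. Without entanglement, \cite{MR} achieves $(n-1)^2\log n^2$ bits. It establishes a strict separation for $n=3$ by solving integer linear programs (ILPs), and leaves an analytical proof open.

These results leave room for an advantage of a factor of order $n$. They also leave room for no advantage at all once $n\ge5$. We show that the advantage is positive for every odd prime but very small, and we identify the entanglement that produces it.

{\bf Background:} Cleve and Buhrman \cite{CB} introduced entanglement-assisted communication complexity through a binary three-player version of this problem, in which entanglement saves one bit. Buhrman, van Dam, H{\o}yer and Tapp \cite{BDHT} obtained a logarithmic factor for a promised modular sum with many players. Their quantum protocol accumulates phases on one GHZ state, and their classical protocol sends leading digits. We use both ideas. Exponential advantages are known for other multi-party tasks \cite{CBW}.

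{\bf Related Work:} We know of no earlier improvement of the bounds in \cite{MR}. Bannink et al.\ \cite{BBBLL} study nonlocal games whose questions lie on a line, and show that Gowers' Cauchy--Schwarz argument \cite{Gow} applies to entangled players. Lemma~\ref{lem:blind} is a version of their inequality. Our use of several lines through one point follows the treatment of products of dual functions by Green and Tao \cite{GT}.

States produced by independent sources are commonly analyzed by rewiring copies of the sources, a method called inflation \cite{Wolfe,HXKG}. Our swap argument is of this kind. The GHZ--Mermin game cannot be won with bipartite sources, because it certifies a GHZ state; see \cite{BCL}. Here many different states are optimal and Alice's measurement may depend on the messages, so another argument is needed.

Testing equality under a progression promise corresponds to coloring integers without monochromatic progressions \cite{HPSSS}. We use this correspondence for simultaneous messages.

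{\bf Main Contributions:} All statements concern zero-error protocols with a fixed schedule. The lower bounds require $m$ to be large in terms of $n$.
\begin{itemize}
\item We prove that $(n-1)\log n$ bits are necessary with any entanglement, and that $(n-1)\log\frac{n^2}{n-1}$ bits are necessary without it. The gap exceeds one bit for every odd prime.
\item We give a two-round classical broadcast protocol that meets the second bound to within $O(n^{-1/3})$ bits. In the broadcast model the advantage thus tends to exactly $\log e$ bits.
\item For simultaneous messages, we give a linear criterion that is necessary and sufficient for a network of sources to attain the cost $(n-1)\log n$.
\item For simultaneous messages, the classical cost is exactly $\log25$ when $n=3$. As $n$ grows, the advantage lies between $1+\frac12\log e-o(1)$ and $(\log n)^{o(1)}$ bits. We do not determine whether it stays bounded in this model.
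\end{itemize}

Section~\ref{sec:form} fixes the models. Section~\ref{sec:quantum} treats quantum protocols. The classical protocol is in Section~\ref{sec:classical}, and the matching lower bound is in Section~\ref{sec:lower}.

\section{Problem formulation}
\label{sec:form}
\subsection{Communication Scenarios}
We index the players by $t\in\bbF_n$. Alice is player $0$, and the others are \emph{remote}. A \emph{schedule} is a finite list of turns, each with a speaker and a message alphabet. It does not depend on the inputs; such protocols are also called oblivious \cite{LS}. In a \emph{broadcast protocol} everyone hears every message, and Alice produces the output at the end. Let $l_t$ be the product of the alphabet sizes over the turns of player $t$, and let $L=\prod_t l_t$. As in \cite{MR}, the cost is $\log L$, without rounding. Logarithms have base two.

A protocol is \emph{simultaneous} if Alice is silent and each remote player speaks once, ignoring the other messages. This is the model of \cite{MR}. The word ``protocol'' alone means a broadcast protocol.

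In a \emph{quantum} protocol the players share a finite-dimensional state, which may depend on $m$, and the messages remain classical. Since no error is allowed, we may fix any shared randomness and replace a mixed state by a pure state in its support. In particular, classical protocols may be taken deterministic.

\subsection{The Function and Its Promise}
Player $t$ holds $x^t=a+tb$, where $a,b\in\bbF_n^m$. Each coordinate is either constant across the players or runs through $\bbF_n$. Hence
\[
\GIP=\sum_{i=1}^m\prod_{t}x^t_i=\sum_{i=1}^m f(a_i,b_i),
\]
where $f(A,B)=A-AB^{n-1}$ equals $A$ if $B=0$ and $0$ otherwise.

Padding with zeros shows that the least cost is nondecreasing in $m$. It is bounded by \cite{MR}, so it is eventually constant. We write $Q_n$, $C_n$ and $C_n^{\parallel}$ for its eventual value for quantum, classical, and simultaneous classical protocols.

For $c\in\bbF_n$, the residue $w(c)=c^n \bmod n^2$ does not depend on the integer representing $c$. It satisfies $w(c)\equiv c\pmod n$ and $w(-c)=-w(c)$. Define $W(x)=\sum_i w(x_i)\in\bbZ_{n^2}$. Checking the two kinds of coordinates gives
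\begin{equation}\label{eq:W}
\sum_t W(x^t)=n\cdot\GIP \quad\text{in }\bbZ_{n^2}.
\end{equation}
The classical protocol of \cite{MR} rests on the same identity with other weights.

Write $W(x^t)=\ell_t+nh_t$ with digits $0\le\ell_t,h_t<n$. Then $\ell_t\equiv A+tB\pmod n$, where $A=\sum_i a_i$ and $B=\sum_i b_i$. So \eqref{eq:W} becomes
\begin{equation}\label{eq:digits}
\GIP=\kappa(A,B)+\sum_t h_t ,
\end{equation}
where $\kappa(A,B)$ equals $A$ if $B=0$ and $(n-1)/2$ otherwise.

We put $\zeta=e^{2\pi\mathrm{i}/n^2}$, $\omega=\zeta^n$ and $\Delta_vF(x)=F(x+v)-F(x)$. Random inputs have $a$ and $b$ independent and uniform.

\section{Optimal quantum protocols}
\label{sec:quantum}
Section~\ref{sec:qbits} determines the number of bits that are needed, and Section~\ref{sec:qnet} determines which sources achieve it.

\subsection{The Communication Cost}
\label{sec:qbits}
Our lower bounds rest on the fact that the other players cannot cheaply predict the digit $h_t$. This remains true when they receive several inputs that share the same $x^t$. The lemma is proved in Appendix~\ref{app:blind}.

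\begin{lemma}\label{lem:blind}
There is $\theta=\theta(n)<1$ with the following property. Fix $t\in\bbF_n$, $N\ge1$ and an integer $k$ not divisible by $n$. Let $x,b_1,\dots,b_N$ be independent and uniform in $\bbF_n^m$, and put $x^{s,j}=x+(s-t)b_j$. For $s\ne t$, let $F_s$ be a function whose values are operators of norm at most one on a space $\calH_s$. Then
\[
\Big\|\bbE\,\zeta^{kW(x)}\bigotimes_{s\ne t}F_s(x^{s,1},\dots,x^{s,N})\Big\|\le\theta^m .
\]
\end{lemma}

\begin{theorem}\label{thm:Q}
If a quantum protocol computes $\GIP$ and $n^3L\theta^m<1$, then $l_t\ge n$ for every remote player $t$. Consequently, $Q_n=(n-1)\log n$.
\end{theorem}
\begin{proof}
A \emph{record} $\tau$ consists of all the messages and Alice's output $y(\tau)$. There are at most $nL$ records. On the shared state $\psi$, a record has probability $\bra{\psi}\bigotimes_sM_s^\tau(x^s)\ket{\psi}$, where $0\le M_s^\tau(x^s)\le I$.

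Fix $t\ne0$, and fix a value $\mu$ for the list of her messages. Write $\tau\sim\mu$ if $\tau$ contains this list. The operators $\bigotimes_{s\ne t}M_s^\tau(x^s)$ with $\tau\sim\mu$ sum to $I$, since they describe the others running the protocol as if $\mu$ were sent. For $d\in\bbF_n$ define
\[
E^{\mu,d}(x)=\bbE\Bigg[\sum_{\substack{\tau\sim\mu\\ \GIP-y(\tau)=d}}\ \bigotimes_{s\ne t}M_s^\tau(x^s)\ \Bigg|\ x^t=x\Bigg].
\]
For $0\le k<n$ put $\widehat E^{\mu,k}=\sum_d\omega^{kd}E^{\mu,d}$. Then $\widehat E^{\mu,0}=I$, and \eqref{eq:W} gives
\begin{multline}\label{eq:Ehat}
\widehat E^{\mu,k}(x)=\sum_{\tau\sim\mu}\omega^{-ky(\tau)}\zeta^{kW(x)}\\
\times\bbE\Big[\bigotimes_{s\ne t}\zeta^{kW(x^s)}M_s^\tau(x^s)\ \Big|\ x^t=x\Big].
\end{multline}
By Lemma~\ref{lem:blind}, $\|\bbE_x\widehat E^{\mu,k}(x)\|\le nL\theta^m$ for $k\ne0$. Correctness, the bound $M_t^\tau\le I$ and Fourier inversion now yield
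\[
1\le\sum_\mu\|\bbE_xE^{\mu,0}(x)\|\le l_t\Big(\frac1n+nL\theta^m\Big).
\]
This is impossible if $l_t\le n-1$. The matching upper bound is the protocol of \cite{MR}.
\end{proof}

\subsection{The Entanglement Resource}
\label{sec:qnet}
\begin{definition}
A \emph{network} $\calN$ is a family of sets of players. A protocol \emph{runs on} $\calN$ if its shared state is a tensor product of states, one held by each $T\in\calN$. These \emph{sources} may have any finite dimension, and may depend on $m$ and on shared randomness. Local ancillas and joint measurements on a player's own systems are allowed.
\end{definition}

\begin{theorem}\label{thm:net}
For every odd prime $n$ there is $m_0$ such that the following are equivalent for every network $\calN$.
\begin{enumerate}
\item[(a)] Every $u:\bbF_n\to\bbF_n$ that agrees with an affine function on each $T\in\calN$ satisfies $\sum_tu(t)=0$.
\item[(b)] For every $m$, a simultaneous protocol of cost $(n-1)\log n$ computes $\GIP$ from one state $n^{-1/2}\sum_{j=0}^{n-1}\ket{j\cdots j}$ on each $T\in\calN$.
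\item[(c)] For some $m\ge m_0$, a simultaneous protocol of cost at most $(n-1)\log n$ runs on $\calN$ and computes $\GIP$.
\end{enumerate}
\end{theorem}

Necessity requires two lemmas, proved in Appendices~\ref{app:sum} and~\ref{app:alg}. The first replaces an arbitrary decoder by addition, without changing the shared state.

\begin{lemma}\label{lem:sum}
Suppose that a simultaneous protocol with $l_t=n$ for all $t\ne0$ computes $\GIP$ at length $m$ from a pure state $\psi$. Then each player has measurements on her part of $\psi$, with settings and outcomes in $\bbF_n$, such that the following holds for all $A,B\in\bbF_n$. If each player $t$ uses the setting $A+tB$, the outcomes sum to $f(A,B)$ with probability $1-O_n(\theta^m)$. The implied constant depends only on $n$.
\end{lemma}

\begin{lemma}\label{lem:alg}
Let $u:\bbF_n\to\bbF_n$ and $p_t=(1,t,u(t))$. Suppose that $F:\bbF_n^3\to\bbF_n$ satisfies $F(A,B,0)=f(A,B)$, and that
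\begin{equation}\label{eq:diff}
\Delta_{v_0}\cdots\Delta_{v_{n-1}}F=0
\end{equation}
whenever $p_t\cdot v_t=0$ for all $t$. Then $\sum_tu(t)=0$.
\end{lemma}

\begin{algorithm}[t]
\caption{Quantum protocol on a network}\label{alg:q}
\For{each $T\in\calN$ and each player $t\in T$}{
Apply $\ket{j}\mapsto\zeta^{-jc^T_tW(x^t)}\ket{j}$ to her qudit from $T$\;
Apply $\ket{j}\mapsto n^{-1/2}\sum_y\omega^{jy}\ket{y}$ and measure\;
}
Each remote player sends the sum of her outcomes modulo $n$\;
Alice adds the messages to her own outcomes\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
\emph{(a) implies (b).} The functions that are affine on $T$ form a subspace. Its orthogonal complement consists of the vectors $c$ supported on $T$ with $\sum_tc_t=\sum_ttc_t=0$. By (a), the all-ones vector is a sum of such vectors $c^T$, one for each $T\in\calN$. Every player thus belongs to some $T$, so we can lift the $c^T$ to integer vectors supported on $T$ with $\sum_Tc^T_t=1$ for all $t$.

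Since $W(x^t)$ is affine in $t$ modulo $n$, we have $\sum_tc^T_tW(x^t)=ng_T$ for some $g_T\in\bbF_n$. By \eqref{eq:W}, $\sum_Tg_T=\GIP$. The phases in Alg.~\ref{alg:q} turn the source $T$ into $n^{-1/2}\sum_j\omega^{-jg_T}\ket{j\cdots j}$. Outcomes $(y_t)_{t\in T}$ then have amplitude proportional to $\sum_j\omega^{j(\sum_ty_t-g_T)}$, so they sum to $g_T$.

Clearly (b) implies (c).

\emph{(c) implies (a).} By Theorem~\ref{thm:Q}, all remote players have $l_t=n$ if $m_0$ is large. We may assume that the state is $\psi=\bigotimes_T\psi_T$ with pure sources. Apply Lemma~\ref{lem:sum}. Make the measurements projective by adding local ancillas, regarded as one-player sources. This does not affect (a). Let $U_t(c)$ be the unitary that acts as $\omega^y$ on the outcome $y$ of player $t$ with setting $c$.

Let $u$ be affine on each $T$, and put $p_t=(1,t,u(t))$. For $z\in\bbF_n^3$ let $U(z)=\bigotimes_tU_t(p_t\cdot z)$. We write $\approx$ for equality up to $O_n(\theta^{m/2})$ in norm. Lemma~\ref{lem:sum} gives
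\[
U(A,B,0)\psi\approx\omega^{f(A,B)}\psi .
\]

We first show that $\psi$ is nearly an eigenvector of every $U(z)$. Take two copies of all sources, and let $\Sigma_T$ exchange the two copies of the source $T$. It fixes $\psi\otimes\psi$. Since $u$ is affine on $T$, some $z'=(A',B',0)$ has $p_t\cdot z'=p_t\cdot z$ for all $t\in T$. The unitary $U(z)U(z')^\dagger$ acts only on players outside $T$, and so commutes with $\Sigma_T$. Therefore
\[
\|(\Sigma_T-I)(U(z)\psi\otimes\psi)\|=\|(\Sigma_T-I)(U(z')\psi\otimes\psi)\|,
\]
and the right side is $\approx0$. There are at most $2^n$ sources, and $\prod_T\Sigma_T$ exchanges the two copies entirely. Hence
\[
U(z)\psi\otimes\psi\approx\psi\otimes U(z)\psi .
\]
Applying $I\otimes\bra{\psi}$ shows that $U(z)\psi$ is close to a multiple of $\psi$. The eigenvalues of the unitary $U(z)$ are powers of $\omega$. So there is $F:\bbF_n^3\to\bbF_n$ with $F(A,B,0)=f(A,B)$ and
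\begin{equation}\label{eq:rep}
\bigotimes_tU_t(p_t\cdot z)\,\psi\approx\omega^{F(z)}\psi\quad\text{for all }z .
\end{equation}

Given $v\in\bbF_n^3$, replace each $U_t(c)$ by $U_t(c)^\dagger U_t(c+p_t\cdot v)$. Then \eqref{eq:rep} holds for $\Delta_vF$, with at most twice the error. If $p_t\cdot v=0$, the unitaries of player $t$ become the identity, and they remain so under later replacements. Using $v_0,\dots,v_{n-1}$ as in Lemma~\ref{lem:alg}, we obtain $\omega^{\Delta_{v_0}\cdots\Delta_{v_{n-1}}F(z)}\approx1$. For $m_0$ large in terms of $n$, this forces \eqref{eq:diff}. Lemma~\ref{lem:alg} gives $\sum_tu(t)=0$.
\end{proof}

\begin{corollary}
For simultaneous protocols, the cost $(n-1)\log n$ is attained with one $n$-party GHZ state of local dimension $n$. It is also attained with $(n-1)/2$ three-party GHZ states. For $m\ge m_0$, it is not attained with fewer three-party sources, even together with arbitrary bipartite sources.
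\end{corollary}
\begin{proof}
An affine function on $\bbF_n$ sums to zero, which gives the first statement. For the second, use the sets $\{0,t,-t\}$ with $t\ne0$. They force $u(t)+u(-t)=2u(0)$, so $\sum_tu(t)=0$.

Fewer than $(n-1)/2$ triples cannot connect all the players. Let $u$ be the indicator of one connected component of the triples. It is constant on each triple, and every function is affine on a pair. Its sum is nonzero, so (a) fails.
\end{proof}

\begin{remark}
Connectivity is not sufficient. For $n=5$, the network $\{0,1,4\},\{0,2,3\}$ satisfies (a). The network $\{0,1,2\},\{0,3,4\}$ does not, as $u=(0,1,2,0,0)$ shows.
\end{remark}

\section{Proposed classical protocol}
\label{sec:classical}
By \eqref{eq:digits}, $n\log n$ bits already suffice classically. Every remote player sends $h_t$, and player $1$ also sends $\ell_1$, from which Alice finds $B$. We now reduce the extra $\log n$ bits to a constant. Each of $k$ players rules out about a $1/k$ fraction of the pairs $(A,B)$. On the remaining pairs, the other players can fold the correction $\kappa$ into their own symbols.

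\begin{theorem}\label{thm:upper}
Let $2\le k\le n-1$, $d=n-k$ and $r=d-\lfloor d/k\rfloor$. For every $m$, there is a two-round classical broadcast protocol for $\GIP$ in which $k$ remote players use $\lceil n^2/r\rceil$ labels, the other remote players use $n$ labels, and Alice is silent. Consequently,
\[
C_n\le(n-1)\log n+\log e+O(n^{-1/3}).
\]
\end{theorem}

The protocol relies on an interpolation lemma. Its first step is the classical duality between powers of linear forms and multiple zeros; see \cite{GS}.

\begin{lemma}\label{lem:interp}
With $k,d,r$ as above, let $H\subset\bbF_n$ have size $k$. For $t\in H$, let $X_t\subset\bbF_n$ have size at most $r$. Then every $\bbF_n$-valued function on
\[
R=\{(A,B): A+tB\in X_t\text{ for all }t\in H\}
\]
has the form $\sum_{s\notin H}\phi_s(A+sB)$.
\end{lemma}
\begin{proof}
We claim that the multiples of the forms $(A+tB)^r$, $t\in H$, span all homogeneous forms of degree $d$. Let $\Lambda$ be a linear functional on forms of degree $d$ that vanishes on these multiples. Consider the polynomial $P(z)=\Lambda((A+zB)^d)$. For $t\in H$,
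\[
P(z)=\sum_{j=0}^d\binom dj(z-t)^j\,\Lambda\big(B^j(A+tB)^{d-j}\big),
\]
and the terms with $j\le d-r$ vanish. So $P$ has at least $k(d-r+1)>d$ zeros, counted with multiplicity, and $P=0$. The binomial coefficients are nonzero because $d<n$. Hence $\Lambda=0$, which proves the claim.

On $R$ we have $\prod_{c\in X_t}(A+tB-c)=0$, so $(A+tB)^r$ agrees there with a polynomial of smaller degree. By the claim, so does every monomial of degree at least $d$. Thus every function on $R$ is a polynomial of degree less than $d$. Finally, for each $j<d$, the $d$ forms $(A+sB)^j$ with $s\notin H$ span the forms of degree $j$, by Vandermonde's determinant.
\end{proof}

\begin{algorithm}[t]
\caption{Two-round classical protocol}\label{alg:c}
Fix a set $H$ of $k$ remote players\;
Each $t\in H$ announces $\lfloor(\ell_t+nh_t)/r\rfloor$\;
From these messages, everyone computes the same functions $\phi_s$ satisfying \eqref{eq:phi}\;
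Each remote $s\notin H$ sends $h_s+\phi_s(\ell_s)\in\bbF_n$\;
Alice adds these symbols to $h_0+\phi_0(\ell_0)$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider Alg.~\ref{alg:c}. The message of $t\in H$ confines $\ell_t+nh_t$ to at most $r<n$ consecutive integers. It therefore confines $\ell_t$ to a known set $X_t$ of size at most $r$, on which $h_t=\eta_t(\ell_t)$ for a known function $\eta_t$. Lemma~\ref{lem:interp} provides functions $\phi_s$ such that, on $R$,
\begin{equation}\label{eq:phi}
\kappa(A,B)+\sum_{t\in H}\eta_t(A+tB)=\sum_{s\notin H}\phi_s(A+sB).
\end{equation}
The true pair $(A,B)$ lies in $R$, so the output is correct by \eqref{eq:digits}.

Since $n\ge r\ge n(1-k/n)(1-1/k)$, the cost exceeds $(n-1)\log n$ by at most
\[
k\log\frac{1+1/n}{(1-k/n)(1-1/k)} .
\]
For $k=\lceil n^{1/3}\rceil$ this is $\log e+O(n^{-1/3})$.
\end{proof}

\section{Classical communication complexity lower bound}
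\label{sec:lower}
We now show that the constant $\log e$ cannot be reduced, however many rounds are used. For a schedule, put
\[
\delta_0=n-\lceil n/l_0\rceil,\qquad \delta_t=n-\lceil n^2/l_t\rceil\quad(t\ne0).
\]

\begin{theorem}\label{thm:lower}
If a schedule admits a classical protocol for $\GIP$ for every $m$, then $l_t\ge n$ for all $t\ne0$, and
\begin{equation}\label{eq:region}
\sum_t\delta_t\ge n-1 .
\end{equation}
Consequently $C_n\ge(n-1)\log\frac{n^2}{n-1}$, and
\[
C_n-Q_n=\log e+O(n^{-1/3}).
\]
\end{theorem}

The ILPs of \cite{MR} grow with $m$. The next lemma replaces all of them by a single finite problem. It is proved in Appendix~\ref{app:reduce}.

\begin{definition}
In the \emph{two-digit problem}, player $t$ holds $A+tB$, where $A,B\in\bbF_n$. Each remote player also holds an arbitrary \emph{share} $h_t\in\bbF_n$. Alice must output $f(A,B)+\sum_{t\ne0}h_t$.
\end{definition}

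\begin{lemma}\label{lem:reduce}
If a schedule admits a classical protocol for $\GIP$ for every $m$, then it admits one for the two-digit problem. If the former protocols are simultaneous, so is the latter.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~\ref{thm:Q} gives $l_t\ge n$ for $t\ne0$, so all $\delta_t$ are nonnegative. Suppose that $\sum_t\delta_t\le n-2$, and take the protocol of Lemma~\ref{lem:reduce}.

We build a transcript one turn at a time. Let $R_t$ be the set of inputs of player $t$ that are consistent with her messages so far. Let $X_t$ be the set of values $A+tB$ occurring in $R_t$. At each turn, choose the message that leaves the speaker's set $R_t$ largest.

\begin{claim}\label{cl:inv}
Throughout the construction, $|X_t|\ge n-\delta_t$ for all $t$. At the end, each $R_t$ with $t\ne0$ is the graph of a function $\eta_t:X_t\to\bbF_n$.
\end{claim}

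Initially $X_t=\bbF_n$, and a turn changes only the speaker's sets. For Alice, $|X_0|\ge n/l_0$ at all times. Suppose that a remote player $t$ has just spoken, and let $l'$ be the product of her alphabet sizes so far. Then $|R_t|\ge n^2/l'$.

Fix $c\in X_t$. On the line $A+tB=c$, every other form $A+sB$ takes each value once. So the conditions $A+sB\in X_s$ exclude at most $\sum_{s\ne t}\delta_s<n$ points of the line. Choose a remaining point, and fix corresponding inputs in $R_s$ for all $s\ne t$. Different inputs $(c,h)\in R_t$ now require different outputs. The output is determined by the later messages of player $t$, so there are at most $l_t/l'$ such inputs. Hence $|X_t|\ge n^2/l_t$. After her last turn $l_t/l'=1$, and Claim~\ref{cl:inv} follows.

Write Alice's output on the final transcript as $-\eta_0(A)$, and extend every $\eta_t$ to $\bbF_n$. By correctness,
\[
g(A,B)=f(A,B)+\sum_t\eta_t(A+tB)
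\]
vanishes whenever $A+tB\in X_t$ for all $t$. We finish with a summation argument in the style of Chevalley--Warning and \cite{Alon}. Let $J=\sum_t(n-|X_t|)\le n-2$, and define
\[
\Pi(A,B)=A^{n-2-J}\prod_t\prod_{c\notin X_t}(A+tB-c).
\]
Then $\Pi g$ vanishes on $\bbF_n^2$. Each $\Pi\cdot\eta_t(A+tB)$ is given by a polynomial of degree at most $2n-3$, and so sums to zero over $\bbF_n^2$. It follows that
\[
0=\sum_{A,B}\Pi(A,B)f(A,B)=\sum_AA\,\Pi(A,0).
\]
But $A\,\Pi(A,0)$ is monic of degree $n-1$, so the last sum is $-1$. This contradiction proves \eqref{eq:region}.

Apart from turns with a one-letter alphabet, finitely many schedules have cost at most $C_n$. One of them works for infinitely many $m$, and hence for all $m$. For $t\ne0$,
\begin{equation}\label{eq:bern}
n/l_t\le1-\delta_t/n\le(1-1/n)^{\delta_t},
\end{equation}
and likewise $1/l_0\le(1-1/n)^{\delta_0}$. Multiplying these bounds and using \eqref{eq:region} gives $L\ge(n^2/(n-1))^{n-1}$. Thus
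\[
C_n-Q_n\ge(n-1)\log\frac n{n-1}\ge\Big(1-\frac1n\Big)\log e .
\]
Theorem~\ref{thm:upper} completes the proof.
\end{proof}

The quantity $(n-1)\log\frac n{n-1}$ increases with $n$ and equals $\log\frac94>1$ at $n=3$. This proves the separation sought in \cite{MR} for every odd prime.

\subsection{Three Players}
\begin{corollary}
For $n=3$, simultaneous classical protocols exist for all $m$ exactly when $(l_1,l_2)$ is coordinatewise at least $(3,9)$, $(5,5)$ or $(9,3)$. Moreover, $C_3=C_3^{\parallel}=\log25$.
\end{corollary}
\begin{proof}
For a remote player, the values $\delta_t=0,1,2$ require $l_t\ge3,5,9$ respectively. For Alice they require $l_0\ge1,2,3$. Both lower bounds now follow from \eqref{eq:region}.

The protocol at the start of Section~\ref{sec:classical} achieves $(9,3)$, and symmetrically $(3,9)$. For $(5,5)$, each remote player sends $\lfloor(\ell_t+3h_t)/2\rfloor$. This confines $\sum_t(\ell_t+3h_t)$ to three consecutive integers, and only one of them is divisible by $3$.
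\end{proof}

The pair $(5,5)$ was found numerically in \cite{MR} for $m=3$.

\subsection{Simultaneous Messages}
For large $n$, the overhearing in Alg.~\ref{alg:c} is needed to reach $\log e$. Without it, the advantage is still smaller than every positive power of $\log n$. The proof is in Appendix~\ref{app:sim}.

\begin{theorem}\label{thm:sim}
For every prime $n\ge5$,
\[
C_n^{\parallel}-Q_n\ge1+\Big(\frac12-\frac1n\Big)\log e .
\]
As $n\to\infty$, we have $C_n^{\parallel}-Q_n\le(\log n)^{o(1)}$.
\end{theorem}

\appendices

\section{Proof of Lemma \ref{lem:blind}}
\label{app:blind}
Conditioning on the differences $b_j-b_1$ reduces the lemma to $N=1$. Write $x^s=x^{s,1}$. For a set $T\subseteq\bbF_n\setminus\{t\}$ of size $r$ and a function $\phi:\bbF_n^m\to\bbZ_{n^2}$, let
\[
G=\bbE\,\zeta^{\phi(x)}\bigotimes_{s\in T}F_s(x^s).
\]
We show by induction on $r$ that
\begin{equation}\label{eq:cs}
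\|G\|^{2^r}\le\bbE_{v_1,\dots,v_r}\big|\bbE_x\zeta^{\Delta_{v_1}\cdots\Delta_{v_r}\phi(x)}\big| .
\end{equation}
For $r=0$ this is an equality. Otherwise pick $s_0\in T$, and write $G=\bbE_yF_{s_0}(y)\otimes G_y$, where $G_y$ is the expectation of the remaining factors given $x^{s_0}=y$. For a unit vector $\xi$,
\[
\|G\xi\|^2\le\bbE_y\|(I\otimes G_y)\xi\|^2\le\|\bbE_yG_y^\dagger G_y\| .
\]
Draw two inputs independently, conditioned on a common random $x^{s_0}$. They differ at player $s$ by $\frac{s-s_0}{t-s_0}v$, where $v$ is uniform and independent of the first input. So $\bbE_yG_y^\dagger G_y$ is an average over $v$ of operators of the same form as $G$. In them, $T$ is replaced by $T\setminus\{s_0\}$, $\phi$ by $\Delta_v\phi$, and $F_s(y)$ by $F_s(y)^\dagger F_s(y+\frac{s-s_0}{t-s_0}v)$. Convexity and the induction hypothesis give \eqref{eq:cs}.

Take $\phi=kW$ and $r=n-1$. The right side of \eqref{eq:cs} is the $m$th power of its value at $m=1$. Since $k$ is a unit modulo $n^2$, that value is less than one unless $\Delta_1^{n-1}w$ is constant.

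Suppose that it is constant. Since $(n-1)!$ is a unit, Newton's formula gives $P\in\bbZ_{n^2}[X]$ of degree less than $n$ with $P(j)=w(j)$ for all integers $j\ge0$. Modulo $n$, this polynomial must be $X$. Hence $P(n)-P(0)=nP'(0)=n$ in $\bbZ_{n^2}$. This contradicts $w(n)=w(0)$. \qed

\section{Proof of Lemma \ref{lem:sum}}
\label{app:sum}
We convert the remote players one at a time, using a form of the ``pretty good'' measurement; see \cite{BK}. Suppose that the current protocol is simultaneous, has $n$ labels per remote player, and has error probability $\epsilon$ on random inputs. Fix a remote player $t$, with measurement $\{M^\mu(x)\}_\mu$. Define $E^{\mu,d}(x)$ as in the proof of Theorem~\ref{thm:Q}. Formula \eqref{eq:Ehat} does not use correctness, so it still holds.

Take a Schmidt decomposition $\psi=\sum_i\sqrt{\lambda_i}\ket{i}\ket{i'}$ between player $t$ and the others. Write $M_{ij}=\bra{i}M\ket{j}$ and $E_{ij}=\bra{i'}E\ket{j'}$. Then
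\[
\bra{\psi}M\otimes E\ket{\psi}=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,M_{ij}E_{ij}.
\]
For an operator on either side, put $\nu(E)=\sum_{i,j}\sqrt{\lambda_i\lambda_j}|E_{ij}|^2$. If $0\le M\le I$, then
\[
\nu(M)\le\sum_{i,j}\lambda_i|M_{ij}|^2\le\sum_i\lambda_iM_{ii}.
\]
Hence $\sum_\mu\nu(M^\mu(x))\le1$. The success probability is $\bbE_x\sum_\mu\bra{\psi}M^\mu(x)\otimes E^{\mu,0}(x)\ket{\psi}$. By Cauchy--Schwarz, some label $\mu$ satisfies
\begin{equation}\label{eq:nu}
\bbE_x\nu(E^{\mu,0}(x))\ge(1-\epsilon)^2/n .
\end{equation}

Next we compare different values of $d$. Let a bar denote complex conjugation in a product basis of the other players' spaces, and put $\Omega=\sum_i\sqrt{\lambda_i}\ket{i'}\otimes\overline{\ket{i'}}$. Then $\nu(E)=\bra{\Omega}E\otimes\overline E\ket{\Omega}$, and
\[
E^{\mu,d}\otimes\overline{E^{\mu,d}}=\frac1{n^2}\sum_{k,k'=0}^{n-1}\omega^{(k'-k)d}\,\widehat E^{\mu,k}\otimes\overline{\widehat E^{\mu,k'}} .
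\]
The terms with $k=k'$ do not depend on $d$. For $k\ne k'$, expand both factors by \eqref{eq:Ehat}. Apply Lemma~\ref{lem:blind} with $N=2$, exponent $k-k'$ and spaces $\calH_s\otimes\calH_s$. It shows that the average over $x$ of the tensor product has norm at most $(nL)^2\theta^m$. Here $L=n^{n-1}$. So $\bbE_x\nu(E^{\mu,d}(x))$ varies with $d$ by $O_n(\theta^m)$, and \eqref{eq:nu} gives
\begin{equation}\label{eq:newsucc}
\sum_d\bbE_x\nu(E^{\mu,d}(x))\ge1-2\epsilon-O_n(\theta^m).
\end{equation}

The matrices with entries $\overline{E^{\mu,d}_{ij}(x)}$, for $d\in\bbF_n$, form a measurement on the span of the vectors $\ket{i}$. Extend it arbitrarily to the whole space of player $t$. She now performs this measurement and sends its outcome $d$. Alice decodes as if she had received $\mu$, and then adds $d$. The new success probability is the left side of \eqref{eq:newsucc}.

Starting from $\epsilon=0$, do this for all $n-1$ remote players. At the end Alice's measurement does not depend on the messages, and she outputs its outcome plus their sum. The error is $O_n(\theta^m)$. Fix the last $m-1$ coordinates of $a$ and $b$ without increasing the error, and let Alice subtract their contribution to $\GIP$. Only $n^2$ equally likely inputs remain, so the error on each is $O_n(\theta^m)$. \qed

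\section{Proof of Lemma \ref{lem:alg}}
\label{app:alg}
We use a result of Conca and Herzog \cite[Lemma 3.2]{CH}. If $I_1,\dots,I_n$ are nonzero ideals generated by linear forms in a polynomial ring over a field, then
\begin{equation}\label{eq:CH}
I_1\cdots I_n=\bigcap_{\emptyset\ne S\subseteq\{1,\dots,n\}}\Big(\sum_{i\in S}I_i\Big)^{|S|}.
\end{equation}

Write $F$ as a polynomial in $A,B,C$ of degree less than $n$ in each variable. Replace $F(z)$ by $-\sum_{\lambda\ne0}\lambda^{-1}F(\lambda z)$. This preserves both hypotheses, and retains exactly the monomials whose degree is $1$ modulo $n-1$. Since $F(A,B,0)=A-AB^{n-1}$, the degree $d$ of $F$ is now $n$ or $2n-1$. Let $G$ be the homogeneous part of degree $d$.

Taking differences does not raise the degree in any variable, so \eqref{eq:diff} is an identity of polynomials. Its part of degree $d-n$ says that $\partial_{v_0}\cdots\partial_{v_{n-1}}G=0$.

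Let $\bbF_n[X,Y,Z]$ act on polynomials by $X=\partial_A$, $Y=\partial_B$ and $Z=\partial_C$. Let $I_t$ be generated by the linear forms that vanish at $p_t$. We have shown that $\prod_tI_t$ annihilates $G$. So do $X^n$ and $Z^n$. The $p_t$ are distinct projective points, so $I_s+I_t=(X,Y,Z)$ for $s\ne t$. By \eqref{eq:CH}, two forms of degree $d\ge n$ that agree at every $p_t$ act identically on $G$.

Suppose that $d=2n-1$. By interpolation, every form of degree $d$ agrees at the points $p_t$ with some $\sum_{j<n}c_jX^{d-j}Y^j$. This is a multiple of $X^n$, so every form of degree $d$ annihilates $G$. However, if $A^iB^jC^k$ occurs in $G$, then $X^iY^jZ^kG$ is its coefficient times $i!\,j!\,k!$, which is nonzero. Hence $d=n$.

Write $u(t)=\sum_{j<n}u_jt^j$. The form $\sum_ju_jX^{n-j}Y^j$ agrees with $Z^n$ at every $p_t$, so it annihilates $G$. Only the monomials of $G$ without $C$ contribute, and $G(A,B,0)=-AB^{n-1}$. Therefore $u_{n-1}(n-1)!=0$, and $\sum_tu(t)=-u_{n-1}=0$. \qed

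\section{Proof of Lemma \ref{lem:reduce}}
\label{app:reduce}
For a set $D$ of remote players, let $P(D,m)$ be the following problem. The players hold promised vectors of length $m$, each $s\in D$ also holds an arbitrary share $h_s\in\bbF_n$, and Alice must output $\GIP+\sum_{s\in D}h_s$. The two-digit problem is $P(\bbF_n\setminus\{0\},1)$.

Assume that the schedule admits a protocol for $P(D,m)$ for every $m$. Fix a remote player $t\notin D$ and a length $m'$. By induction on $|D|$, it suffices to construct a protocol for $P(D\cup\{t\},m')$.

Take a protocol for $P(D,m)$, with $m\ge m'$ chosen below. The \emph{behavior} of a player on a vector is the table of her messages, or outputs, for all histories and all values of her share. The \emph{view} of an input lists, for each $s\ne t$, the behavior on $x^s$ and the value $W(x^s)$. The number of views is at most a constant $K$ that does not depend on $m$.

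Draw $x,b_0,\dots,b_N$ independently and uniformly from $\bbF_n^m$. Let $Y_j$ be the view of the input $(x+(s-t)b_j)_s$, and put $\mathbf Y=(Y_1,\dots,Y_N)$. The input with $j=0$ will be the actual one. Given $x$, the views are independent and identically distributed. Since $p(1-p)^N\le1/N$ for $0\le p\le1$,
\begin{equation}\label{eq:seen}
\Pr\big[Y_0\notin\{Y_1,\dots,Y_N\}\big]\le K/N .
\end{equation}

Let $p(c,\mathbf y)=\Pr[W(x)=c,\ \mathbf Y=\mathbf y]$. The indicator of $\mathbf Y=\mathbf y$ is a product over $s\ne t$. So Lemma~\ref{lem:blind} gives $|\sum_c\zeta^{kc}p(c,\mathbf y)|\le\theta^m$ whenever $n\nmid k$. By Fourier inversion on $\bbZ_{n^2}$,
\[
|p(c+nh,\mathbf y)-p(c,\mathbf y)|\le2\theta^m\quad\text{for all }h .
\]
Hence, except with probability $2n^2K^N\theta^m$,
\begin{equation}\label{eq:pos}
p(W(x)+nh,\mathbf Y)>0\quad\text{for all }h\in\bbF_n .
\end{equation}

When \eqref{eq:pos} holds, there is for each $h$ a vector $x_h$ with two properties. First, $W(x_h)=W(x)+nh$. Second, each of $Y_1,\dots,Y_N$ is the view of some promised input in which player $t$ holds $x_h$. Choose $x_h$ as a function of $(x,b_1,\dots,b_N,h)$, arbitrarily if \eqref{eq:pos} fails. In the new protocol, player $t$ with vector $x$ and share $h$ behaves as she would on $x_h$. The other players are unchanged.

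Call the draw \emph{good} if \eqref{eq:pos} holds and $Y_0\in\{Y_1,\dots,Y_N\}$. Then some promised input has view $Y_0$ and gives player $t$ the vector $x_h$. By \eqref{eq:W}, its value of $\GIP$ exceeds the actual value by $h$. The new protocol runs exactly as the old one does on that input. So it is correct for all values of the shares.

Using \eqref{eq:seen}, choose $N$ and then $m$ so that a bad draw has probability less than $n^{-2m'}$. Fix $b_1,\dots,b_N$ and the last $m-m'$ coordinates of $x$ and $b_0$ so that this bound still holds. There remain $n^{2m'}$ equally likely draws, so all of them are good. The players pad their vectors with the fixed coordinates, and Alice subtracts the contribution of those coordinates. This solves $P(D\cup\{t\},m')$. Only behaviors of the old protocol are used to send messages, so simultaneity is preserved. \qed

\section{Proof of Theorem \ref{thm:sim}}
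\label{app:sim}
\emph{Lower bound.} As in Theorem~\ref{thm:lower}, fix alphabet sizes of cost $C_n^{\parallel}$ that work for all $m$. Suppose first that $\rho=l_s/n\ge2$ for some $s$. By \eqref{eq:region}, $\sum_{t\ne s}\delta_t\ge n/\rho-1$. With \eqref{eq:bern}, this gives
\[
L/n^{n-1}\ge\rho\,e^{1/\rho-1/n}\ge2e^{1/2-1/n},
\]
as required.

Now suppose that all $l_t<2n$. We show that $l_s\ge3n/2$ for every remote $s$. This suffices, since $(3/2)^4>2\sqrt e$.

Take a simultaneous protocol for the two-digit problem. For each value $c$ of $A+tB$, player $t$ uses $n$ distinct labels as her share varies. The label sets for $c$ and $c'$ therefore intersect. Choose a common label, sent on $(c,h)$ and on $(c',h')$, and put $d_t(c,c')=h'-h$. For any such choices, correctness gives
\begin{equation}\label{eq:cocycle}
\sum_{t\ne0}d_t(A+tB,A+tB')=f(A,B)-f(A,B').
\end{equation}
Every pair $(c,c')$ occurs here for player $t$, and we may vary her label alone. So $d_t(c,c')$ does not depend on the label chosen.

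Let $\sigma_t=\sum_cd_t(c,c+t)$. For $s\in\bbF_n$, put $A=-sB$ and $B'=B+1$ in \eqref{eq:cocycle}, and sum over $B$. We obtain $\sum_{t\ne0,s}\sigma_t=-s$. Comparing with the case $s=0$ shows that $\sigma_s=s\ne0$ for every remote $s$.

If $l_s<3n/2$, then any three label sets of player $s$ have a common element. This gives $d_s(c,c')=d_s(0,c')-d_s(0,c)$, so $\sigma_s=0$, a contradiction.

\emph{Upper bound.} Fix $k\ge3$, and let $n>k$. Rankin's construction \cite{Rankin}, in the coloring form described in \cite[Sec.~2]{HPSSS}, colors $\{0,\dots,n-1\}$ with $2^{O_k((\log n)^{1/\lceil\log k\rceil})}$ colors so that no nonconstant $k$-term integer progression is monochromatic. Append to the color of $\ell$ a bit that records whether $\ell<n/2$.

Every remote player sends the digit $h_t$ of \eqref{eq:digits}. Players $1,\dots,k-1$ also send the color of $\ell_t$. If $B=0$, then $\ell_0,\dots,\ell_{k-1}$ have the same color. Conversely, suppose that they do. Their consecutive differences are congruent to $B$ and lie in $(-n/2,n/2)$, so they are equal. The resulting integer progression must be constant, and $B=0$.

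Alice knows $A$, so she can evaluate $\kappa(A,B)$ and hence $\GIP$. The extra cost is $O_k((\log n)^{1/\lceil\log k\rceil})$ bits, and $k$ is arbitrary. \qed

\end{document}
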